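# Generalized Tensor Models for State Tracking at Infinite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models (SSMs) with a diagonal recurrence, such as Mamba, are widely used for sequential data. They are believed to be unable to compose a long sequence of permutations. Existing proofs, however, assume either finite precision or the conjecture $\mathsf{TC}^0\neq\mathsf{NC}^1$. In this work we prove the statement unconditionally for networks of any fixed size that compute with exact real numbers. We view such a network as a stack of generalized tensor products, each built on an associative and commutative operator, and bound the odd–even matricization of a grid tensor. For every finite group $G$, the best limiting accuracy of an $L$-layer diagonal SSM on products of random elements is exactly $1/|G^{(L)}|$, where $G^{(L)}$ is the $L$-th derived subgroup. With nonnegative gates, no depth beats random guessing in the limit, even for parity. The results cover all o-minimal activations and allow different weights at every time step.

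## 1 Introduction

The ability of a sequence model to follow the evolution of a finite system is called *state tracking*. The standard test is to read elements $w_1,\dots,w_T$ of a finite group and output their product. A classical recurrent network does this with one layer. Diagonal SSMs give up the dense recurrence in exchange for parallel training, and it is natural to ask whether depth can make up for the loss.

Merrill et al. (2024) showed that log-precision diagonal SSMs lie in $\mathsf{TC}^0$, so they cannot track the symmetric group $S_5$ unless $\mathsf{TC}^0=\mathsf{NC}^1$. Unconditional bounds are known under finite precision. To our knowledge, the question has remained open for deep SSMs as they are mathematically defined, over the real numbers. The difficulty is that one real channel can store the entire input. Distinct inputs then never reach the same state, and the later layers may magnify arbitrarily small differences.

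We resolve this question with the generalized tensor networks of Khrulkov et al. (2019). They replace the product in a tensor decomposition by an associative and commutative operator $\xi$, and they separate shallow from recurrent networks by splitting a grid tensor into its odd and even modes. We show that this argument can be applied once per layer. Associativity lets us detach the top layer from those below it, and commutativity then bounds the odd–even matricization.

## 2 Related work

Generalized tensor decompositions and grid tensors were introduced by Cohen & Shashua (2016) for convolutional networks. Khrulkov et al. (2019) carried them over to recurrent networks. Their lower bound concerns one layer of rectifier units with a linear readout. It does not address stacked layers or state tracking.

Under finite precision, the power of diagonal SSMs is well understood. Sarrof et al. (2024) showed that nonnegative gates give exactly the star-free regular languages. Grazzi et al. (2025) showed that parity needs gates that are not positive, and that counting modulo 3 needs gates that are not real. Shakerinava et al. (2026) proved that $L$ complex diagonal layers track a group exactly when it is solvable of derived length at most $L$. The communication bounds of Zubić et al. (2026) and Ye et al. (2026) also depend on the number of bits in the state. Merrill et al. (2026) treat linear recurrences over the rationals and obtain separations conditional on complexity conjectures.

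Several results allow unbounded precision in narrower models. Knorozova & Ronca (2024) characterized the regular languages of sign and tanh cascades with positive recurrent weights. Behle et al. (2009) excluded non-solvable groups from a two-variable counting logic. Kozachinskiy (2024) used VC dimension against one-layer transformers with infinite precision.

Our proofs also draw on two known ideas. Interleaved group products are hard for two-party communication (Raymond et al., 1998; Gowers & Viola, 2015), and the accepting sets of a monotone branching program are nested (Meka & Zuckerman, 2013). The main new step is Lemma 5.1, which passes from one layer to arbitrary depth.

## 3 Architectures with a diagonal recurrence

### 3.1 Tame functions

Fix an o-minimal expansion of the real field. We call a set or a map *tame* if it is definable in this structure with real parameters. Finite sets are identified with subsets of $\mathbb R$.

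One such structure contains all semialgebraic maps, $\exp$, $\log$, sine and cosine on bounded intervals, and the Gaussian error function (van den Dries et al., 1994; Speissegger, 1999). Thus ReLU, sigmoid, tanh, softplus, SiLU, GELU, hard thresholds and normalization layers are all tame. We use three standard facts (van den Dries, 1998; Laskowski, 1992).

- **(T1)** Tame sets are closed under finite Boolean operations, products and projections. Tame maps are closed under composition.
- **(T2)** If $E\subseteq\mathbb R^p\times\mathbb R$ is tame, there is $C$ such that every set $\{y:(a,y)\in E\}$ is a union of at most $C$ points and intervals.
- **(T3)** If $E\subseteq\mathbb R^p\times\mathbb R^q$ is tame, there is $C$ such that, for all $m\geq1$ and $b_1,\dots,b_m\in\mathbb R^q$, the vector $(\mathbf 1[(a,b_s)\in E])_{s\le m}$ takes at most $Cm^C$ values as $a$ varies.

### 3.2 Cells and readouts

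A *cell* over a finite alphabet $\Sigma$ consists of a nonempty tame state space $X$ and tame maps $F_a:\mathbb R^p\times X\to X$, one for each $a\in\Sigma$. Given an initial state $x_0$ and weights $\theta_1,\dots,\theta_T\in\mathbb R^p$, it reads $w\in\Sigma^T$ by
$$x_t=F_{w_t}(\theta_t,x_{t-1}).$$
A *readout* is a tame map $(\lambda,x)\mapsto\kappa_\lambda(x)$ with values in a finite set, where $\lambda$ denotes its weights.

A cell and a readout form an *architecture*. The architecture stays fixed as $T$ grows, while the weights may be chosen anew for each $T$ and each position. In particular, arbitrary positional encodings are allowed.

### 3.3 Diagonal SSMs

In a diagonal SSM, layer $l$ has a state $\mathbf h^{(l)}\in\mathbb C^{d_l}$ and the recurrence
$$\mathbf h^{(l)}_t=\mathbf a^{(l)}_t\odot\mathbf h^{(l)}_{t-1}+\mathbf b^{(l)}_t.\tag{1}$$
The gate $\mathbf a^{(l)}_t$ and the input $\mathbf b^{(l)}_t$ are tame functions of $\theta_t$, $w_t$ and the states of the lower layers at time $t-1$.

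The lower states at time $t$ are tame functions of the same data. Hence feedforward sublayers, residual connections and normalization are included. Short causal convolutions are included as well, since a delay register is a layer with gate zero.

A layer is *nonnegative*, *real* or *complex* according to the values its gates may take. The layers of Mamba (Gu & Dao, 2024) are nonnegative.

## 4 Stacks of generalized tensor products

### 4.1 Blocks

A *block* extends a cell on $X$ to a cell on $X\times Y$. The lower state $x$ evolves as before, and the new coordinate evolves by a tame rule $y_t=f_{w_t}(\theta_t,x_{t-1},y_{t-1})$. We consider three kinds.

**Pooling block.** The set $Y\subseteq\mathbb R^d$ carries a tame associative and commutative operator $\xi$, and
$$f_a(\theta,x,y)=\xi\big(y,u_a(\theta,x)\big)$$
for tame maps $u_a$ into $Y$. The operator need not be continuous or act coordinatewise.

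**Sign block.** This is the pooling block with $Y=\{\pm1\}^d$ and the coordinatewise product.

**Ordered block.** Here $Y\subseteq\mathbb R$, and $f_a(\theta,x,y)$ is nondecreasing in $y$.

A *stack* is a cell obtained from the one-point cell by adding finitely many blocks. For tame $\xi$, the hidden layer of a generalized shallow network of Khrulkov et al. (2019) is a single pooling block.

**Lemma 4.1.** *A diagonal SSM is simulated by a stack. A nonnegative layer uses only ordered blocks. A real layer uses one sign block followed by ordered blocks. A complex layer uses one pooling block followed by ordered blocks.*

Proofs of this and the subsequent lemmas are given in Appendix A.

### 4.2 Grid tensors

Let the alphabet be a finite group $G$, and write $\pi(w)=w_1\cdots w_T$. For a readout with values in $G$, the *grid tensor* of the network is the order-$T$ array $\boldsymbol\Gamma_{w_1\dots w_T}=\kappa_\lambda(x_T)$. We measure its best possible agreement with $\pi$:
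$$\operatorname{acc}_T=\sup_{x_0,\ \theta_1,\dots,\theta_T,\ \lambda}\ \Pr_{w\in G^T}\big[\boldsymbol\Gamma_w=\pi(w)\big].$$
Unless stated otherwise, elements of finite sets are drawn uniformly.

For a normal subgroup $N$ of $G$, let $N^2$ be the subgroup generated by the squares of its elements. Each block assigns to $N$ a *successor*
$$N^+=\begin{cases}N&\text{for an ordered block},\\ N^2&\text{for a sign block},\\ [N,N]&\text{for any other pooling block}.\end{cases}$$
The successor is characteristic in $N$, so it is again normal in $G$. Starting from $G$ and taking successors along a stack, from bottom to top, gives the *residual subgroup* of the stack.

We write $G^{(L)}$ and $G^{[L]}$ for the results of applying $N\mapsto[N,N]$ and $N\mapsto N^2$, respectively, $L$ times to $G$.

## 5 Main results

### 5.1 Realizability

We first record what diagonal layers can do. The construction is the classical wreath product embedding (Krasner & Kaloujnine, 1951; see also Shakerinava et al., 2026).

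**Proposition 5.1 (Realizability).** *For every $G$ and $L$, some SSM with $L$ complex layers has $\operatorname{acc}_T\ge1/|G^{(L)}|$ for all $T\geq1$. Some SSM with $L$ real layers has $\operatorname{acc}_T\ge1/|G^{[L]}|$ for all $T\geq1$.*

These networks have shared weights and finitely many reachable states. We now show that neither infinite precision nor unshared weights can improve on them.

### 5.2 Expressivity

**Theorem 5.1 (Expressivity I).** *For every stack with residual subgroup $N$ and every readout,*
$$\limsup_{T\to\infty}\operatorname{acc}_T\le\frac1{|N|}.$$

The proof is an induction over the blocks, with the following hypothesis. A *test* on $X$ is a tame function $\Psi_\lambda(x,g)$ of a parameter $\lambda$, a state $x\in X$ and an element $g\in G$, which takes finitely many real values. For a normal subgroup $N$, put
$$\Psi^N_\lambda(x,g)=\mathbb E_{z\in N}\Psi_\lambda(x,gz).$$
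A cell is *$N$-blind* if for every test $\Psi$ and every $\varepsilon>0$ there is $T\ge1$ such that
$$\mathbb E_{w\in G^T}\Psi_\lambda(x_T,\pi(w))\le\mathbb E_{w\in G^T}\Psi^N_\lambda(x_T,\pi(w))+\varepsilon\tag{2}$$
for all $\lambda$, $x_0$ and $\theta_1,\dots,\theta_T$.

Call a map $\phi:Y\to Y$ *admissible* for an ordered block if it is nondecreasing. Call it admissible for a pooling block if $\phi(y)=\xi(y,c)$ for some $c\in Y$. Given $y_0\in Y$ and admissible maps $\phi_{j,z}$ for $1\le j\le k$ and $z\in N$, define
$$y(\mathbf z)=\phi_{k,z_k}\circ\dots\circ\phi_{1,z_1}(y_0),\qquad \mathbf z\in N^k.\tag{3}$$
For a pooling block, (3) is a generalized outer product, that is, a rank 1 generalized tensor with entries in $Y$.

**Lemma 5.1.** *Add a block with state space $Y$ to an $N$-blind cell on $X$. For every test $\Psi$ on $X\times Y$, every $k\ge1$ and every $\varepsilon>0$, there is $T\ge1$ with the following property. For all $\lambda$, $(x_0,y_0)$ and $\theta_1,\dots,\theta_T$, there exist $x^*\in X$, $g^*\in G$ and admissible maps $\phi_{j,z}$ such that*
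$$\mathbb E_{w\in G^T}\Psi_\lambda(x_T,y_T,\pi(w))\le\mathbb E_{\mathbf z\in N^k}\Psi_\lambda\big(x^*,y(\mathbf z),\pi(\mathbf z)g^*\big)+\varepsilon.$$

On the right-hand side, the lower blocks are frozen at a single state and each factor depends on one letter only. The pairs $(x^*,y(\mathbf z))$ need not be reachable by the network. For this reason the argument does not require two inputs to reach the same state.

**Lemma 5.2.** *Fix a block with state space $Y$ and a normal subgroup $N$. Let $D$ be a test on $X\times Y$ with $D^{N^+}=0$, and let $\varepsilon>0$. There is $k\ge1$ such that*
$$\mathbb E_{\mathbf z\in N^k}D_\lambda\big(x^*,y(\mathbf z),\pi(\mathbf z)g^*\big)\le\varepsilon$$
*for all $\lambda,x^*,g^*,y_0$ and all admissible maps $\phi_{j,z}$.*

This is the bound for a shallow network. For pooling blocks it comes from the odd–even matricization, with the number of distinct rows in place of the matrix rank.

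**Proof of Theorem 5.1.** The one-point cell is $G$-blind, because $\pi(w)$ is uniform on $G$.

Suppose that a cell is $N$-blind, and add a block. Given a test $\Psi$ and $\varepsilon>0$, put $D=\Psi-\Psi^{N^+}$. This is a test with $D^{N^+}=0$. Choose $k$ by Lemma 5.2, and then choose $T$ by Lemma 5.1, applying both to $D$ with error $\varepsilon/2$. We obtain $\mathbb E_wD_\lambda(x_T,y_T,\pi(w))\le\varepsilon$ for all weights and initial states. Hence the extended cell is $N^+$-blind.

By induction, the stack is $N$-blind for its residual subgroup $N$. Apply (2) to the test
$$\Psi_{(\lambda,g_0)}(x,g)=\mathbf 1[\kappa_\lambda(x)=g_0g],$$
and let $T_0$ be the resulting length. Note that $\Psi^N\le1/|N|$. For $T\ge T_0$, condition on the first $T-T_0$ letters, taking their product as $g_0$ and the state they produce as the initial state. This gives $\operatorname{acc}_T\le1/|N|+\varepsilon$. ∎

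**Theorem 5.2 (Expressivity II).** *For every finite group $G$, the maximum of $\limsup_T\operatorname{acc}_T$ over diagonal SSMs of arbitrary fixed width is as follows.*

| Layers | Optimal limiting accuracy |
|---|---|
| any number of nonnegative layers | $1/\lvert G\rvert$ |
| $L$ real layers and any number of nonnegative layers | $1/\lvert G^{[L]}\rvert$ |
| $L$ complex layers and any number of nonnegative layers | $1/\lvert G^{(L)}\rvert$ |

**Proof.** Lemma 4.1 and Theorem 5.1 give the upper bounds. A constant output attains the first, and Proposition 5.1 attains the other two. ∎

For $S_5$ the optimal limit with real or complex gates is $1/60$ at every depth $L\ge1$, which is what knowing the sign of the permutation achieves. For parity with nonnegative gates it is $1/2$. For addition modulo 3 with real gates it is $1/3$. In contrast, one multiplicative recurrent layer of rank $|G|$, with permutation matrices as the slices of its core, is always correct.

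**Shared case.** Suppose now that one choice of weights is used at all positions and lengths. A network *recognizes* a language if its readout equals the indicator of the language on every word.

**Theorem 5.3 (Regular languages).** *A regular language is recognized by some diagonal SSM with shared weights and nonnegative, real or complex gates if and only if every subgroup of its syntactic monoid is trivial, a 2-group or solvable, respectively.*

By the theorem of Schützenberger (1965), the first class consists of the star-free languages.

**Role of the assumptions.** Theorem 5.1 fails if commutativity, associativity or tameness is dropped.

- Without commutativity, take $Y=G$ with its own product.
- Without associativity, take $Y=G\times\{0,1\}$. Let $\xi$ send the unordered pair $\{(g,0),(g',1)\}$ to $(gg',0)$, and let it be constant otherwise.
- If the unrestricted sine is allowed, one ordered block recognizes every language. Number the letters $1,\dots,|\Sigma|$ and set $n_0=0$, $n_t=|\Sigma|n_{t-1}+w_t$, which encodes words injectively. Put $\alpha=\sum_{n\ge0}d_n4^{-n-1}$, where $d_n=1$ for codes of accepted words and $d_n=2$ otherwise. Then $\sin(2\pi4^{n_T}\alpha)>0$ exactly on the accepted words.

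## 6 Conclusion

We determined the exact limiting accuracy of deep diagonal SSMs on every finite group, and the regular languages they recognize, without assuming finite precision or any complexity conjecture. The upper bound holds for every tame associative and commutative operator, so no other tame pooling rule can track a non-solvable group.

The results concern architectures of fixed size, and the lengths produced by the proof are very large. They do not separate $\mathsf{TC}^0$ from $\mathsf{NC}^1$. They also do not cover softmax attention over an unbounded context, gates $e^{i\varphi}$ with unbounded input-dependent $\varphi$, or rounding to a growing number of bits. It would be interesting to determine how fast the width must grow with $T$ in order to track $S_5$.

## A Proofs

**Proof of Lemma 4.1.** Consider one layer (1), with all operations taken coordinatewise. Let $\boldsymbol\omega_t=\mathbf a_t/|\mathbf a_t|$, with the value 1 wherever the gate vanishes. Put $\mathbf U_0=\mathbf 1$ and
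$$\mathbf U_t=\mathbf U_{t-1}\odot\boldsymbol\omega_t,\qquad \mathbf r_t=\overline{\mathbf U}_t\odot\mathbf h_t.$$
The recurrence for $\mathbf U$ is a pooling block on the torus. It is a sign block if the gates are real, and it can be omitted if they are nonnegative. Moreover,
$$\mathbf r_t=|\mathbf a_t|\odot\mathbf r_{t-1}+\overline{\mathbf U}_t\odot\mathbf b_t.$$
So the real and imaginary parts of each coordinate of $\mathbf r$ are ordered blocks. Finally, $\mathbf h_t=\mathbf U_t\odot\mathbf r_t$ is a tame function of the new state, and hence is available to the higher layers and the readout. ∎

**Proof of Proposition 5.1.** Let $N_l=G^{(l)}$ in the complex case and $N_l=G^{[l]}$ in the real case. Write $g_t=w_1\cdots w_t$. Suppose that the first $l-1$ layers have finitely many reachable states and determine $g_tN_{l-1}$.

Choose coset representatives for $N_{l-1}$, with 1 representing the subgroup itself, and let $s_t$ represent $g_tN_{l-1}$. The class $y_t$ of $g_ts_t^{-1}$ in the abelian group $N_{l-1}/N_l$ satisfies
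$$y_t=y_{t-1}\cdot(s_{t-1}w_ts_t^{-1})N_l.$$
The last factor is determined by $w_t$ and the lower states. Embed $N_{l-1}/N_l$ in a torus, or in $\{\pm1\}^d$ in the real case, where it has exponent at most 2. This gives a layer (1) with $\mathbf b_t=0$. Its gate is a finite lookup table, extended by a constant, and is therefore tame.

The first $l$ layers now determine $g_tN_l$. After $L$ layers, output a fixed representative of $g_TN_L$. Since $g_T$ is uniform, this is correct with probability $1/|N_L|$. ∎

**Proposition A.1.** *For every block the following hold.*

1. *Fix the weights, a lower state and a nonempty word. Reading the word acts on $Y$ by an admissible map.*
2. *For each $n$, the set of pairs $(\mathbf y,\mathbf y')\in Y^n\times Y^n$ such that one admissible map sends every $y_i$ to $y_i'$ is tame.*

**Proof.** The lower trajectory does not depend on $y$, so each letter acts by an admissible map. Nondecreasing maps are closed under composition. For a pooling block, associativity gives $\xi(\xi(y,c),c')=\xi(y,\xi(c,c'))$. This proves part 1.

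For a pooling block, the condition in part 2 says that there is $c\in Y$ with $y_i'=\xi(y_i,c)$ for all $i$. For an ordered block, it says that $y_i\le y_j$ implies $y_i'\le y_j'$, since such data extend to a nondecreasing step function $Y\to Y$. Both conditions are tame by (T1). ∎

**Proof of Lemma 5.1.** We cut the input into $k$ consecutive segments. Their lengths $T_1,\dots,T_k$ are chosen from last to first, and the maps $\phi_{j,z}$ are then chosen from first to last. We write $x\cdot w$ and $(x,y)\cdot w$ for the states reached after reading $w$, using the weights of the positions that $w$ occupies.

*Choice of the lengths.* Suppose that $T_{j+1},\dots,T_k$ have been chosen, and let $\ell_j$ be their sum, with $\ell_k=0$. Define
$$V_j(x,y,g)=\mathbb E_{w\in G^{\ell_j}}\Psi_\lambda\big((x,y)\cdot w,\ g\pi(w)\big).$$
This is an average of a fixed number of values of $\Psi$. It therefore has finite range, and it is jointly tame in $(x,y,g)$, $\lambda$ and the last $\ell_j$ weights.

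For $j\ge1$, let $I$ be the set of $(j-1)$-tuples of elements of $N$. Given further parameters $y_i\in Y$ and $g_i\in G$ for $i\in I$, put
$$\Phi_j(x,g)=\max_{\phi\text{ admissible}}\ \mathbb E_{i\in I}\,V_j\big(x,\phi(y_i),g_ig\big).\tag{4}$$
The averages in (4) lie in a fixed finite set, so the maximum is attained. By Proposition A.1(2) and (T1), each condition $\Phi_j\ge v$ is tame, jointly in all variables and parameters. Thus $\Phi_j$ is a test on $X$. Its parameter consists of $\lambda$, the last $\ell_j$ weights, and $(y_i,g_i)_{i\in I}$.

Let $T_j$ be the length given by $N$-blindness of the lower cell for this test and the error $\varepsilon/k$. It does not depend on the value of the parameter. Set $T=T_1+\dots+T_k$.

*Choice of the maps.* Now fix $\lambda$, the initial state $(x_0,y_0)$ and all $T$ weights. We construct $x^{(j)}\in X$, $h_j\in G$ and $\phi_{j,z}$ by induction on $j$, starting with $x^{(0)}=x_0$ and $h_0=1$. Put
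$$v_j=\mathbb E_{z_1,\dots,z_j\in N}\,V_j\big(x^{(j)},\ \phi_{j,z_j}\circ\dots\circ\phi_{1,z_1}(y_0),\ z_1\cdots z_jh_j\big).$$
Then $v_0$ is the left-hand side in the lemma. With $x^*=x^{(k)}$ and $g^*=h_k$, the number $v_k$ is the expectation on the right-hand side. It suffices to arrange that $v_{j-1}\le v_j+\varepsilon/k$.

For $i=(z_1,\dots,z_{j-1})$, use in (4) the parameters
$$y_i=\phi_{j-1,z_{j-1}}\circ\dots\circ\phi_{1,z_1}(y_0),\qquad g_i=z_1\cdots z_{j-1}h_{j-1}.$$
Conditioning on the word $w\in G^{T_j}$ in segment $j$ gives
$$v_{j-1}=\mathbb E_w\,\mathbb E_{i\in I}\,V_j\big((x^{(j-1)},y_i)\cdot w,\ g_i\pi(w)\big).$$
By Proposition A.1(1), the word $w$ acts on all the $y_i$ by the same admissible map. Together with (2), this yields
$$v_{j-1}\le\mathbb E_w\Phi_j\big(x^{(j-1)}\cdot w,\pi(w)\big)\le\mathbb E_w\Phi_j^N\big(x^{(j-1)}\cdot w,\pi(w)\big)+\frac\varepsilon k.$$

Choose a word $w$ for which the last integrand is at least its mean. Set $x^{(j)}=x^{(j-1)}\cdot w$ and $h_j=h_{j-1}\pi(w)$. For $z\in N$, let $\tilde z=h_j^{-1}zh_j$, and let $\phi_{j,z}$ attain the maximum in $\Phi_j(x^{(j)},\pi(w)\tilde z)$. The map $z\mapsto\tilde z$ permutes $N$, and
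$$g_i\pi(w)\tilde z=z_1\cdots z_{j-1}\,z\,h_j.$$
Hence $v_j=\Phi_j^N(x^{(j)},\pi(w))\ge v_{j-1}-\varepsilon/k$. ∎

For Lemma 5.2 we need an elementary mixing property of interleaved products.

**Proposition A.2.** *Let $\Delta$ be a subgroup of a finite group $H$, and let $K$ be its normal closure. Let $\mathbf a_1,\dots,\mathbf a_n\in\Delta$ and $\mathbf b_1,\dots,\mathbf b_n\in H$ be independent and uniform. Given the $\mathbf b_i$, consider the total variation distance between the law of $\mathbf a_1\mathbf b_1\cdots\mathbf a_n\mathbf b_n$ and the uniform law on $K\mathbf b_1\cdots\mathbf b_n$. Its expectation $\delta_n$ tends to 0 as $n\to\infty$.*

**Proof.** Put $p_0=1$ and $p_i=\mathbf b_1\cdots\mathbf b_i$. The elements $p_1,\dots,p_n$ are independent and uniform, and
$$\mathbf a_1\mathbf b_1\cdots\mathbf a_n\mathbf b_n=\Big(\prod_{i=1}^np_{i-1}\mathbf a_ip_{i-1}^{-1}\Big)p_n.$$
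Every factor in the parentheses lies in $K$. Since the conjugates of $\Delta$ generate the finite group $K$, there are $d_1,\dots,d_r\in H$ with
$$K=(d_1\Delta d_1^{-1})\cdots(d_r\Delta d_r^{-1}).$$

Choose $q=\lfloor(n-1)/r\rfloor$ disjoint runs of $r$ consecutive indices in $\{2,\dots,n\}$. Call a run *good* if its conjugators $p_{i-1}$ are $d_1,\dots,d_r$. The runs are good independently, each with probability $|H|^{-r}$.

Given the $\mathbf b_i$, the factors are independent. The product over a good run takes each value in $K$ with probability at least $|\Delta|^{-r}$. Its law is therefore a mixture in which the uniform law on $K$ has weight $|\Delta|^{-r}$. If any run uses this uniform component, the whole product in the parentheses is uniform on $K$. Thus
$$\delta_n\le\big(1-(|H||\Delta|)^{-r}\big)^q\longrightarrow0.\qquad∎$$

**Proof of Lemma 5.2.** By rescaling, assume $|D|\le1$. For $y\in Y$, define its *color* to be the function
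$$\gamma_y:N\to[-1,1],\qquad\gamma_y(z)=D_\lambda(x^*,y,zg^*).$$
Colors belong to a fixed finite set, and the color is a tame function of $(\lambda,x^*,g^*,y)$. Since $N^+$ is normal in $G$ and $D^{N^+}=0$, every color has mean zero on each coset of $N^+$ in $N$. We must bound
$$S=\mathbb E_{\mathbf z}\,\gamma_{y(\mathbf z)}(\pi(\mathbf z)).$$
All constants below are independent of $\lambda,x^*,g^*,y_0$ and the maps $\phi_{j,z}$.

*Pooling blocks, $N^+=[N,N]$.* Write $\phi_{j,z}(y)=\xi(y,c_{j,z})$. Take $k=2n$ and $\mathbf z=(a_1,b_1,\dots,a_n,b_n)$. Associativity and commutativity allow us to collect the odd and the even modes:
$$y(\mathbf z)=\xi\big(A(a),B(b)\big).$$
Here $A(a)$ combines $y_0$ with the elements $c_{2i-1,a_i}$, and $B(b)$ combines the elements $c_{2i,b_i}$. The odd–even matricization of the tensor of colors therefore has entries $\gamma_{\xi(A(a),B(b))}$.

Sample $m$ independent columns $b^1,\dots,b^m\in N^n$. Let $\mathcal R$ be the set of distinct rows of the submatrix on these columns. Apply (T3) to the relation "$\xi(A,B)$ has color $\gamma$", with $(\lambda,x^*,g^*,A)$ as its first argument, and multiply the bounds over the finitely many colors. This gives $|\mathcal R|\le Cm^C$ for a constant $C$.

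Put $P_s=a_1b_1^s\cdots a_nb_n^s$. Then
$$S=\mathbb E\,\frac1m\sum_{s=1}^m\gamma_{\xi(A(a),B(b^s))}(P_s)\le\mathbb E\max_{(\gamma^1,\dots,\gamma^m)\in\mathcal R}\frac1m\sum_{s=1}^m\gamma^s(P_s).\tag{5}$$
The set $\mathcal R$ depends on the sampled columns but not on $a$.

Apply Proposition A.2 to the direct product $H$ of $m$ copies of $N$ and its diagonal subgroup $\Delta$, with $\mathbf a_i=(a_i,\dots,a_i)$ and $\mathbf b_i=(b_i^1,\dots,b_i^m)$. At a cost of $2\delta_n$ in (5), we may assume that, given the columns, $(P_1,\dots,P_m)$ is uniform on a coset of $K$.

The commutator of $(a,\dots,a)$ with $(1,\dots,b,\dots,1)$ is $(1,\dots,[a,b],\dots,1)$. So $K$ contains the direct product of $m$ copies of $[N,N]$. Condition further on the coset of this product. The $P_s$ are then independent and uniform on cosets of $[N,N]$. For each fixed row in $\mathcal R$, the terms $\gamma^s(P_s)$ are thus independent, have mean zero and lie in $[-1,1]$. Hoeffding's maximal inequality gives
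$$S\le\sqrt{\frac{2\ln(Cm^C)}m}+2\delta_n.$$
Choose first $m$ and then $n$ to make this at most $\varepsilon$.

*Ordered blocks, $N^+=N$.* By (T2), there is a constant $r$ such that the color of $y$ is determined by its membership in $r$ upward closed subsets of $\mathbb R$. Fix one such set $U$, and put
$$f(\mathbf z)=\mathbf 1[y(\mathbf z)\in U],\qquad M_j=\mathbb E[f\mid z_1,\dots,z_j].$$
Let $\mathbf z^{(j)}$ be obtained by replacing $z_j$ with an independent copy $z_j'$. Let $M_j'$ be the corresponding value of $M_j$.

Given $z_1,\dots,z_j,z_j'$, one of the two states after step $j$ is at most the other, and all later maps preserve this inequality. So $f(\mathbf z)-f(\mathbf z^{(j)})$ does not change sign as the later letters vary. Consequently,
$$\mathbb E|f(\mathbf z)-f(\mathbf z^{(j)})|=\mathbb E|M_j-M_j'|\le\sqrt{2\,\mathbb E(M_j-M_{j-1})^2}.$$
Martingale increments are orthogonal and $\operatorname{Var}f\le1/4$. By Cauchy–Schwarz, the sum of these quantities over $j$ is at most $\sqrt k$.

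Summing over the $r$ sets, we find an index $j$ for which $y(\mathbf z)$ and $y(\mathbf z^{(j)})$ have different colors with probability at most $r/\sqrt k$. Given $\mathbf z^{(j)}$, the product $\pi(\mathbf z)$ is uniform on $N$. Hence
$$S\le\mathbb E\,\gamma_{y(\mathbf z^{(j)})}(\pi(\mathbf z))+\frac{2r}{\sqrt k}=\frac{2r}{\sqrt k},$$
which is at most $\varepsilon$ for large $k$.

*Sign blocks, $N^+=N^2$.* Expand $(y,z)\mapsto\gamma_y(z)$ in the functions $\chi(y)\rho(z)_{uv}$. Here $\chi$ is a character of $\{\pm1\}^d$, and $\rho$ runs over a fixed complete set of irreducible unitary representations of $N$. There are at most $2^d|N|$ terms, with coefficients of modulus at most $|N|$. Representations trivial on $N^2$ do not occur, by the mean-zero property.

For each term,
$$\mathbb E_{\mathbf z}\big[\chi(y(\mathbf z))\rho(\pi(\mathbf z))\big]=\chi(y_0)\prod_{j=1}^k\mathbb E_{z\in N}\big[s_j(z)\rho(z)\big],$$
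where $s_j(z)=\chi(c_{j,z})\in\{\pm1\}$.

Suppose that some factor has operator norm 1. Then, for some unit vector $v$, all the unit vectors $s_j(z)\rho(z)v$ coincide. It follows that $\rho(z)v=\pm v$ for all $z$. By irreducibility, $\rho$ is one-dimensional with values $\pm1$, so it is trivial on $N^2$, a contradiction.

There are finitely many choices of $\rho$ and of sign functions on $N$. All factors therefore have norm at most some constant $\beta<1$, and $S\le2^d|N|^2\beta^k\le\varepsilon$ for large $k$. ∎

**Proof of Theorem 5.3.** Suppose that an SSM recognizes a regular language $\mathcal L$. Replace it by the stack of Lemma 4.1. Let $G$ be a nontrivial subgroup of the syntactic monoid, with identity $e$. Choose a nonempty word $u_g$ representing each $g\in G$. This is possible for $e$ as well, since $e$ is a positive power of any other element.

Treat the reading of $u_g$ as a single step. As in Proposition A.1(1), this defines a stack over the alphabet $G$ with the same kinds of blocks. By the proof of Theorem 5.1, it is $N$-blind for its residual subgroup $N$.

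Suppose that $N$ contains an element $z\ne e$. By the definition of the syntactic monoid, there are words $\alpha,\beta$ such that
$$\varphi(g)=\mathbf 1[\alpha u_g\beta\in\mathcal L]$$
takes different values at $z$ and $e$. Start the stack at the state reached after $\alpha$, and let $\kappa(x)$ be the output after reading $\beta$ from $x$. Then $\kappa(x_T)=\varphi(\pi(w))$ for every $T\ge1$ and $w\in G^T$.

For the test $\Psi(x,g)=\mathbf 1[\kappa(x)=\varphi(g)]$, the left-hand side of (2) equals 1. The expectation on its right-hand side equals
$$\Pr_{g\in G,\ z'\in N}[\varphi(g)=\varphi(gz')],$$
which is less than 1 and independent of $T$. This contradicts blindness, so $N$ is trivial. In the nonnegative case this is impossible, because $N=G$. In the real case $G^{[L]}$ is trivial for some $L$, so $G$ is a 2-group. In the complex case $G^{(L)}$ is trivial for some $L$, so $G$ is solvable.

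For the converse we use the theorem of Krohn & Rhodes (1965). It states that every finite automaton is simulated by a cascade of two-state identity/reset automata and of automata that multiply in simple groups, each of which is a quotient of a subgroup of the transition monoid. Apply it to the minimal automaton of $\mathcal L$. In the three cases, these simple groups are respectively absent, of order 2, or cyclic of prime order.

An identity/reset component is a layer (1) with gate in $\{0,1\}$. A cyclic component of order $p$ is a layer whose gates are $p$-th roots of unity. All connections and the readout are finite lookup tables, and hence are tame. ∎
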